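# Odd Set Inequalities and a Logarithmic Ring Bound Threshold for the Local Rings of the Ring Spur Assignment Problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** The local rings of the Ring Spur Assignment Problem are node disjoint cycles with at most $R$ nodes in a given undirected network. We study the selection of these rings, without the spurs and the tertiary ring, for fixed $R$ in an arbitrary network on $n$ nodes. Let $m\ge3$ be odd, and strengthen the ring packing relaxation by inequalities on odd sets of fewer than $m$ edges. We show that, for non-negative weights, any fractional solution can be rounded to rings of $O(\log n)$ nodes that retain an expected fraction $1-1/m-\varepsilon$ of its weight. The implied constant depends on $R$, $m$ and $\varepsilon$. For $R\ge6$ the factor $1-1/m$ is best possible, even when all 2-matching and ghost inequalities are added. We obtain a randomised polynomial time approximation scheme whose rings have $O(\log n)$ nodes. Unless NP $\subseteq$ BPP, there is no such scheme with rings of $o(\log n)$ nodes.

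**Keywords:** Survivable Network Design, Bounded Rings, Valid Inequalities, Approximation Scheme, Hardness of Approximation

## 1 Introduction

A self healing ring protects its nodes against a single failure, and a bound on its size limits the distance travelled by re-routed traffic. An operator who reuses installed links must find such rings in whatever network already exists. Carroll et al. (2013) model this task as the Ring Spur Assignment Problem (RSAP). Nodes are placed on disjoint local rings of at most $R$ nodes, the remaining nodes are attached by heavily penalised spurs, and a tertiary ring links the local rings.

The local rings are difficult to select because of the ring bound. Without it, an optimal set of disjoint rings can be found by matching. With it, the problem is APX-hard, and the known approximation ratios in arbitrary networks grow linearly with $R$. Carroll et al. strengthen their formulation with 2-matching inequalities and with inequalities against over-long "ghost" rings, and they conclude by asking for further valid inequalities.

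This raises two questions. Which inequalities are missing? How far must the ring bound be relaxed before near-optimal rings can be found efficiently? We answer both for fixed $R$, up to an arbitrarily small error.

1. **With rings of $O(\log n)$ nodes, parity is the only obstruction to rounding.** The plain ring packing relaxation can be rounded with a factor arbitrarily close to $2/3$. Inequalities on odd sets of fewer than $m$ edges raise this to $1-1/m$ (Theorem 4.2).
2. **These factors are exact for $R\ge6$.** The local ring cuts of Carroll et al. do not improve them (Proposition 4.3).
3. **The threshold is logarithmic.** Rings of $O(\log n)$ nodes allow a randomised approximation scheme against the optimum for ring bound $R$ (Corollary 6.3). For a small constant $c>0$, rings of $c\log n$ nodes do not, unless NP $\subseteq$ BPP (Theorem A.1).

The main step is a structural theorem. In a bounded degree graph whose sets of bounded size expand, *every* system of disjoint cycles is close to one whose cycles have logarithmic length (Theorem 5.1).

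Our results concern the local rings only. We do not construct spurs or a tertiary ring, and Section 2 shows that no such guarantee can include the tertiary ring unless P = NP. Our constants are large, so the results describe what formulations and algorithms can achieve and do not give a practical solver.

Section 2 states the problem and Section 3 reviews earlier work. Section 4 gives the formulation. Section 5 proves the structural theorem and Section 6 the rounding theorem. Section 7 concludes, and the hardness proofs are in the Appendix.

## 2 The Local Ring Problem

Graphs are simple and undirected unless stated otherwise, and logarithms are to base 2. A *ring* is a simple cycle, identified with its edge set. A *ring system* $F$ is a union of node disjoint rings, so $|F|$ is also the number of nodes it covers. It is *$L$-bounded* if each of its rings has at most $L$ nodes. We write $\delta(S)$ for the set of edges leaving a node set $S$, and $w(F)=\sum_{e\in F}w_e$.

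**Instance:** a graph $G=(V,E)$ on $n$ nodes, rational edge weights $w$, and a fixed ring bound $R\ge3$.

**Problem:** find an $R$-bounded ring system of maximum weight. We denote this weight by $\mathrm{OPT}_R$.

Unit weights maximise the number of ring nodes, which is the purpose of the spur penalty in the RSAP. Node prizes $\pi$ and edge costs $c$ are modelled by $w_{ij}=(\pi_i+\pi_j)/2-c_{ij}$.

The tertiary ring is hard for a reason unrelated to the ring bound. Take a cubic Hamiltonian graph $H$ on $k>4$ nodes, and attach at each node a triangle with two new nodes. The result has an RSAP solution with $R=3$ and no spurs. Any ring system covering half of its nodes contains at least $k/4$ of the attached triangles. A tertiary ring for this system is therefore a cycle of $H$ with at least $k/4$ nodes. However, the longest path in cubic Hamiltonian graphs has no constant factor approximation unless P = NP (Bazgan et al., 1999).

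## 3 Related Ring Design and Cycle Packing Problems

Fortz et al. (2006) study the polyhedra of bounded ring networks in which rings may overlap. Ghannam et al. (2026) report very strong bounds from a set partitioning relaxation of a length-constrained cycle partition problem. Manthey (2009) approximates cycle covers with restricted lengths in complete graphs under the triangle inequality.

In an arbitrary network, the general guarantees we know of come from $R$-set packing. Both local search (Cygan, 2013; Neuwohner, 2023; Thiery and Ward, 2023) and LP rounding (Chan and Lau, 2012) give ratios linear in $R$, while respecting the ring bound. The case $R=3$ is already APX-hard (Caprara and Rizzi, 2002).

The closest structural results concern regular graphs. Kahn et al. (2017) show that the threshold length for a factor of equal cycles in a random cubic graph is about $4.82\log n$. Following Letzter et al. (2025), Montgomery et al. (2025) cover almost all nodes of any regular graph of sufficiently large degree by disjoint subdivisions of a fixed graph. They note that these can be taken to have $O(\log n)$ nodes.

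Section 5.4 adapts the method of Montgomery et al., which uses a random reserve and an auxiliary graph whose edges represent paths. Our networks have neither large degree nor regularity, and Sections 5.1–5.3 supply a substitute for both. Bucić et al. (2020) use local exchanges to split cycles in dense graphs, and Li and Tang (2026) use path packings between cycles to make cycles longer.

## 4 Ring Packing Formulation

We use a variable $\mu_C\ge0$ for each ring $C$ with at most $R$ nodes. For odd $m\ge3$, let $Q_m$ be the polytope defined by

$$\sum_{C\text{ through }v}\mu_C\le1\qquad\forall\,v\in V,\tag{1}$$

$$\sum_C\left\lfloor\frac{|C\cap T|}{2}\right\rfloor\mu_C\le\left\lfloor\frac{|T|}{2}\right\rfloor\qquad\forall\,T\subseteq E,\ |T|<m.\tag{2}$$

For fixed $R$ and $m$ this system has polynomial size. Put $x_e(\mu)=\sum_{C\ni e}\mu_C$, and note that (1) gives $x_e(\mu)\le1$.

### 4.1 Odd Set Inequalities

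Inequalities (2) are valid because the rings of a ring system are edge disjoint. They are the subset-row inequalities of Jepsen et al. (2008), applied to edges. For even $|T|$ they follow from (1), and for $|T|=1$ they are trivial. Thus $Q_3$ is the plain ring packing relaxation.

We will use repeatedly that **decreasing coordinates of $\mu$ preserves membership of $Q_m$**. The ordinary 2-matching inequalities lack this property.

**Lemma 4.1.** *If $\mu\in Q_m$, then $(1-1/m)\,x(\mu)$ is a convex combination of ring systems, with no bound on ring size. A maximum weight ring system with no bound on ring size can be found in polynomial time.*

*Proof.* By Edmonds (1965), the convex hull of the 2-factors of a graph is described by $0\le y\le1$, the equations $y(\delta(v))=2$, and

$$y(\delta(H)\setminus T)+\sum_{e\in T}(1-y_e)\ge1\qquad\forall\,H\subseteq V,\ T\subseteq\delta(H),\ |T|\text{ odd}.\tag{3}$$

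We first check (3) for $y=(1-1/m)x(\mu)$. If $|T|\ge m$, the second term is at least 1. Suppose $|T|<m$. Each ring $C$ meets $\delta(H)$ in an even number of edges. Hence $|C\cap T|-|C\cap(\delta(H)\setminus T)|$ is even, and so is at most $2\lfloor|C\cap T|/2\rfloor$. Now (2) gives $y(T)-y(\delta(H)\setminus T)\le|T|-1$, which is (3).

For each node $v$, add a new triangle $abc$ and edges $va,vb$. A 2-factor covers this gadget either by the triangle or by the cycle $vacb$. So the 2-factors of the enlarged graph correspond to the ring systems of $G$, which proves the second claim.

Extend $y$ by giving weight $1-y(\delta(v))/2$ to $vacb$ and the remaining weight to $abc$. The degree equations then hold. Any odd set $T$ has odd intersection with $E$ or with the edges of some gadget, and that part alone contributes at least 1 to (3). The extended vector is therefore a convex combination of 2-factors. ∎

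### 4.2 Strength of the Formulation

Our main theorem says that logarithmic rings lose almost nothing beyond the factor in Lemma 4.1. We write $|w|$ for the vector of absolute weights.

**Theorem 4.2.** *Fix $R\ge3$, an odd $m\ge3$ and $\varepsilon\in(0,1)$. There are a constant $K$ and a randomised algorithm, with expected polynomial running time, that does the following. Given any $G$, $w$ and $\mu\in Q_m$, it returns a $(K\log n)$-bounded ring system $F$ in the support of $x(\mu)$ with*

$$\mathbb E[w(F)]\ \ge\ \Big(1-\frac1m\Big)\,w\cdot x(\mu)-\varepsilon\,|w|\cdot x(\mu).$$

The proof occupies Sections 5 and 6. We first show that the factor cannot be improved.

**Proposition 4.3.** *Let $R\ge6$, let $m\ge3$ be odd, and let $k\ge3$. There are a graph on $3mk$ nodes, weights $w\in\{0,1\}^E$ and a point $\mu\in Q_m$ such that $w\cdot x(\mu)=mk$, while every $(k-1)$-bounded ring system has weight at most $(m-1)k$. Moreover, $x(\mu)$ is a convex combination of 2-factors, and $\mu$ satisfies all local ring constraints and cuts of Carroll et al. (2013).*

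*Proof.* For $i\in\mathbb Z_k$, take sets $A_i,Z_i,B_i$ of $m$ nodes each. Join $Z_i$ completely to $A_i\cup B_i$. Join $B_i$ to $A_{i+1}$ by a perfect matching, which we call a *bundle* of *rails*. Rails have weight 1 and all other edges have weight 0.

A ring with fewer than $k$ nodes misses some bundle. Any two bundles form a cut, so such a ring meets every bundle evenly. A system of such rings uses at most $m-1$ rails of each bundle.

Two rails of bundle $i$, a node of $Z_i$ and a node of $Z_{i+1}$ determine a ring on six nodes. Give each such ring the value $1/((m-1)m^2)$. Then (1) holds with equality, each rail has $x_e=1$, and every other edge has $x_e=1/m$.

Let $T$ be odd with $3\le|T|<m$, and suppose it contains $r$ rails. The left side of (2) is at most

$$\frac{r(r-1)}{2(m-1)}+\frac{|T|-r}{m}.$$

If $r\ge1$, this is at most $(r-1)/2+(|T|-r)/2$. If $r=0$, it is less than 1. Hence $\mu\in Q_m$.

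The vector $x(\mu)$ is the average of the 2-factors formed by all the rails together with perfect matchings between $A_i$ and $Z_i$ and between $Z_i$ and $B_i$.

Finally, represent each ring by its least node, as Carroll et al. do, and use no spurs. Their assignment and edge usage constraints follow from equality in (1). The variables of one representative form a convex combination of single feasible rings and zero. They therefore satisfy the degree, connectivity, ring bound, subtour and 2-matching constraints. Since the rails form a matching, any cycle $C$ with $|C|>R$ has

$$x(C)\le2|C|/3\le|C|-\lceil|C|/R\rceil.$$

This is the ghost inequality. ∎

Replacing each edge by two opposite arcs would remove this parity obstruction. It would do so by admitting circuits of length two, which are not rings and offer no protection.

## 5 A Ring Shortening Algorithm

Call a graph *$(\varphi,s)$-expanding* if $|\delta(S)|\ge\varphi|S|$ for every set $S$ of at most $s$ nodes.

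**Theorem 5.1.** *For every $\Delta\ge2$ and $\varphi,\varepsilon\in(0,1]$ there are constants $s$ and $K$ with the following property. Let $G$ be a $(\varphi,s)$-expanding graph with $N$ nodes and maximum degree at most $\Delta$. For every ring system $F_0$, one can find in expected polynomial time a $(K\log N)$-bounded ring system $F$ with $|F\triangle F_0|\le\varepsilon N$.*

For example, a cubic graph of girth greater than $s$ is $(1,s)$-expanding. By Petersen's theorem, every bridgeless cubic graph of sufficiently large constant girth therefore has disjoint cycles of length $O(\log N)$ covering $(1-\varepsilon)N$ nodes.

To prove the theorem, we cut the long rings into short intervals and find many short paths between intervals. If many pairs of intervals are joined by many paths, we split off rings of constant size and repeat at a larger scale. This can happen only a constant number of times. Otherwise most intervals are joined to many different intervals, and we can close almost all of the remaining length into logarithmic rings.

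In the next two lemmas, some rings of a ring system are designated *long*. Their nodes are partitioned into subpaths called *intervals*, each with between $\ell$ and $2\ell$ nodes. A *chord* is a path of $G$ between two different intervals that has no edge and no inner node on a long ring.

### 5.1 Finding Chords

We use the theorem of Lovász (1976) and Cherkassky (1977). Suppose a multigraph has a set of terminals and all degrees are even. Then one can find in polynomial time edge disjoint paths between distinct terminals, with no inner terminal, such that the number of paths ending at each terminal equals the size of a minimum cut separating it from the other terminals.

**Lemma 5.2.** *Let $\beta\in(0,1)$, $\rho=\lceil8\Delta/(\beta\varphi)\rceil$ and $\alpha=\beta\varphi/(32\Delta\rho)$. Let $G$ be as in Theorem 5.1, and suppose $\ell\ge\max(4/\varphi,1/\alpha)$ and $s\ge2\ell/\beta$. One can find in polynomial time node disjoint chords, each with at most $\rho$ nodes, such that all but at most $\beta N/\ell$ intervals contain at least $\alpha\ell$ chord ends.*

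*Proof.* For an interval $I$, let $\lambda(I)$ be the minimum of $|\delta(S)|$ over node sets $S$ that contain $I$ and avoid the other intervals. Let $S_I$ be an inclusion-minimal minimiser. For $I\ne J$,

$$|\delta(S_I\setminus S_J)|+|\delta(S_J\setminus S_I)|\le|\delta(S_I)|+|\delta(S_J)|.$$

Both differences are therefore minimisers, so the sets $S_I$ are pairwise disjoint. If $\lambda(I)<\varphi\ell$, expansion forces $|S_I|>s$. At most $N/s\le\beta N/(2\ell)$ intervals are of this kind.

Contract each interval to a terminal, double every edge, and apply the Lovász–Cherkassky theorem. This gives a family of paths in $G$ of which $2\lambda(I)$ end in $I$. Their total length is at most $\Delta N$, and each node lies on at most $2\Delta$ of them. Discard the paths that consist of one edge of a long ring. At most four of these end in any interval, so each $I$ with $\lambda(I)\ge\varphi\ell$ retains at least $\varphi\ell$ chords.

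Call a chord of the family *available* if it has at most $\rho$ nodes and meets no selected chord. While some interval has fewer than $\alpha\ell$ selected chords and has an available chord, select that chord.

At most $\lceil\alpha\ell\rceil N/\ell\le2\alpha N$ chords are selected. The number of unavailable chords at the end is thus at most

$$\Delta N/\rho+2\alpha N\cdot2\Delta\rho\le\beta\varphi N/4.$$

If an interval with $\lambda(I)\ge\varphi\ell$ ends with fewer than $\alpha\ell$ selected chords, then all its chords are unavailable. Each chord has two ends, so there are at most $\beta N/(2\ell)$ such intervals. ∎

### 5.2 Ladders

For two chords between intervals $I$ and $J$, define their *gap* as the distance between their ends along $I$ plus the distance between their ends along $J$.

**Lemma 5.3.** *For $\gamma,\eta\in(0,1)$ there is $\kappa\in(0,1)$ such that the following holds for $\ell\ge1/\kappa$. Suppose $I$ and $J$ are joined by at least $\gamma\ell$ node disjoint chords. Then four of them, $P_1,\dots,P_4$, occur in this order along $I$ and in this or the reverse order along $J$, and their consecutive gaps satisfy*

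$$g_2\ge\kappa\ell,\qquad g_1+g_3\le\eta g_2/4.$$

*Proof.* Choose $k$ with $k-1\ge(2+16/\eta)\log(16k^2/\gamma)$, and put $\kappa=\gamma/(2k^2)$. Taking every $\lfloor\gamma\ell/k^2\rfloor$-th chord along $I$ gives $k^2$ chords whose ends in $I$ are at least $\kappa\ell$ apart. By the Erdős–Szekeres theorem, $k$ of them occur monotonically along $J$.

Their $k-1$ consecutive gaps lie in $[\kappa\ell,4\ell)$. This range is covered by at most $\log(16k^2/\gamma)$ ranges of the form $[g,2g)$ with $g\ge\kappa\ell$. One of these ranges contains at least $2+16/\eta$ gaps. Let $P_1,P_2$ bound the first such gap and $P_3,P_4$ the last. Then $g_1+g_3<4g$ and $g_2\ge16g/\eta$. ∎

### 5.3 Splitting Off Short Rings

We now begin the proof of Theorem 5.1. Choose $\eta\le\varepsilon/80$ with $1/\eta$ an integer. Put $\beta=\eta^2$, take $\alpha$ and $\rho$ from Lemma 5.2, and set

$$h=\left\lceil\frac{16}{\eta^2\alpha}\right\rceil,\qquad t=\frac h\eta,\qquad\gamma=\frac{\eta^2\alpha}{16ht}.$$

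Take $\kappa$ from Lemma 5.3, and set

$$\zeta=\frac{\eta\kappa\alpha\beta}{64},\qquad\Lambda=\left\lceil\max\Big(\frac{48\rho}{\eta\kappa},\frac4\varphi,\frac1\alpha\Big)\right\rceil,\qquad\ell^*=\Lambda(t\Lambda)^{\lceil1/\zeta\rceil}.$$

Finally, let $s=2\ell^*/\beta$ and $K=6t\ell^*$.

The algorithm maintains a ring system $F$ and a threshold $L$, initially $F_0$ and 1. In each round put $\ell=\Lambda L$. A ring is *short* if it has at most $L$ nodes, *long* if it has at least $t\ell$ nodes, and *medium* otherwise. A round proceeds as follows.

1. If the medium rings cover at least $\zeta N$ nodes, set $L:=t\ell$ and start a new round. Otherwise delete the medium rings.
2. Partition each long ring into subpaths, called *blocks*, with between $t\ell$ and $2t\ell$ nodes. Partition each block into $t$ intervals with between $\ell$ and $2\ell$ nodes. Apply Lemma 5.2.
3. Call a pair of intervals *heavy* if at least $\gamma\ell$ of the chords join them. Choose a maximal matching of heavy pairs. If it has fewer than $\alpha\beta N/(16\ell)$ pairs, go to Section 5.4.
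4. Apply Lemma 5.3 to each matched pair. In both intervals, delete the edges between the ends of $P_1$ and $P_2$, and those between the ends of $P_3$ and $P_4$. Delete every short ring meeting one of the four chords, and add the four chords. When all pairs are done, set $L:=t\ell$ and start a new round.

Step 4 produces a ring system. Each chord end loses one edge and gains one, and the inner nodes of the chords have been freed. For each pair, the chords $P_2,P_3$ and the two subpaths between them form a ring with between $g_2$ and $4\ell+2\rho\le t\ell$ nodes. This ring is short in the next round.

Consider the potential

$$\Phi=(\text{nodes on short rings})-\frac1\eta\,(\text{edge additions and deletions so far}).$$

A round that ends in Step 1 increases $\Phi$ by at least $\zeta N$. In Step 4, each pair removes at most $4\rho L$ nodes from short rings and changes at most $g_1+g_3+8\rho L$ edges. Its contribution to $\Phi$ is therefore at least

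$$g_2-\frac{g_2}4-\frac{12\rho L}\eta\ \ge\ \frac{\kappa\ell}2.$$

Allowing for the deleted medium rings, such a round increases $\Phi$ by at least $\kappa\alpha\beta N/32-\zeta N/\eta\ge\zeta N$.

Initially $\Phi=0$, and $\Phi\le N$ always holds. Hence at most $1/\zeta$ rounds are completed. It follows that $\ell\le\ell^*$ throughout, which justifies every use of Lemma 5.2. Since $\Phi\ge0$ after each completed round, these rounds together change at most $\eta N$ edges.

### 5.4 Closing the Remaining Blocks

Suppose the matching in Step 3 is small. Put $M=N/(t\ell)$, which bounds the number of blocks.

Discard all chords that end in a matched interval. By maximality, no heavy pair remains. Each interval contains at most $2\ell$ chord ends, so at most $\alpha\beta N/4$ chords are discarded. Hence at most $\beta N/\ell$ intervals lose more than $\alpha\ell/2$ chord ends. All but at most $2\beta N/\ell$ intervals therefore retain at least $\alpha\ell/2$ chord ends.

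The first $h$ intervals and the last $h$ intervals of a block form its two *tips*. A tip is *poor* if it contains fewer than $\alpha h\ell/4$ chord ends. More than half of the intervals of a poor tip are among the exceptions above. So there are at most $4\beta N/(h\ell)=4\eta M$ poor tips.

**The reserve.** Reserve each block independently with probability $\eta$. Consider a tip with $p\ge\alpha h\ell/4$ chord ends. Let $X$ count those whose chord has its other end in a reserved block.

Any one block accounts for at most $ht\gamma\ell$ of these chord ends. Thus $\mathbb E X=\eta p$ and $\operatorname{Var}X\le\eta p\,ht\gamma\ell$. Chebyshev's inequality gives

$$\Pr[X<\eta p/2]\le\frac{16t\gamma}{\eta\alpha}\le\eta.$$

Also $\eta p/2\ge2\ell/\eta$, by the choice of $h$.

Call a block *active* if it is not reserved and each of its tips has at least $2\ell/\eta$ chords to reserved blocks. The expected number of inactive blocks is at most $\eta M+4\eta M+2\eta M$. We repeat the random choice until at most $14\eta M$ blocks are inactive.

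**Forming rings.** We now build rings one at a time. Each ring *closes* some active blocks and *uses* the same number of reserved intervals. No block is closed twice and no interval is used twice.

At any stage at most $M$ intervals are used, and they contain at most $2\ell M$ chord ends. Hence at most $2\eta M$ tips of active blocks have more than $\ell/\eta$ chords to used intervals. Let $\mathcal B$ be the set of active, unclosed blocks that have no such tip, and put $b=|\mathcal B|$. We show that another ring can be formed whenever $b>\eta M$.

Each tip of a block in $\mathcal B$ has at least $\ell$ chords to unused reserved intervals, and at most $h\gamma\ell$ to any one of them. It is therefore joined to at least $1/(h\gamma)$ such intervals. There are at most $tM$ intervals in all. So, for any set of these tips, some unused reserved interval is joined to at least a fraction $f=1/(h\gamma tM)\le1$ of them.

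Choosing intervals greedily, we obtain a set $Z$ of unused reserved intervals with

$$|Z|\le\lceil2/f\rceil\le3h\gamma tM<b/4,$$

such that at most $2be^{-2}<b/2$ of the tips have no chord to $Z$.

For each block of $\mathcal B$ whose tips both have chords to $Z$, choose one such chord at each tip. Regard the block as an edge between the two intervals reached. This gives a multigraph on $Z$ with more than $2|Z|$ edges.

The multigraph has a cycle with at most $2\log N$ edges, where loops and parallel pairs count as cycles. Indeed, if it is simple, repeatedly deleting nodes of degree at most two leaves a non-empty subgraph of minimum degree at least three. Breadth first search there finds a cycle of length at most $2\lceil\log|Z|\rceil$.

Replace each edge of this cycle by its two chords and the subpath of the block between them. In each interval on the cycle, join the two chord ends along the interval. The chords are node disjoint, and the blocks and intervals are distinct and have not been used before. We thus obtain a ring disjoint from those formed earlier in this step. Its number of nodes is at most

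$$2\log N\cdot(2t\ell+2\rho+2\ell)\le K\log N.$$

We declare its blocks closed and its reserved intervals used.

**Counting the changes.** When the process stops, at most $17\eta M$ blocks are unclosed. We output the new rings, together with the short rings that meet none of their chords.

Every deleted edge of a long ring has an end in an unclosed block or in a tip. These contain at most $17\eta M\cdot2t\ell+4h\ell M=38\eta N$ nodes, which accounts for at most $76\eta N$ edges. At most $2M$ chords are added. Together with the short rings they meet, they account for at most $4\rho LM\le\eta N$ edges.

The medium rings of the last round and the changes in earlier rounds add at most $2\eta N$. Hence $|F\triangle F_0|\le79\eta N\le\varepsilon N$. This proves Theorem 5.1. ∎

## 6 The Rounding Algorithm

We first treat bounded degrees and bounded weights, and then reduce the general case to this one.

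### 6.1 Bounded Degree Networks

**Lemma 6.1.** *For every $R$, $\Delta$ and $\theta\in(0,1)$ there is a constant $K$ with the following property. Suppose $G$ has $N\ge3$ nodes and maximum degree at most $\Delta$, all $|w_e|\le W$, and $\mu\in Q_m$. One can find in expected polynomial time a $(K\log N)$-bounded ring system $F$ with*

$$w(F)\ge(1-1/m)\,w\cdot x(\mu)-\theta WN.$$

*Proof.* Put $\varphi=\theta/(2R)$, and take $s$ from Theorem 5.1 with accuracy $\theta/2$. While the remaining graph has a set $S$ of at most $s$ nodes with fewer than $\varphi|S|$ leaving edges, cut those edges and set $S$ aside. Such sets can be found by enumeration. At most $\varphi N$ edges are cut, and the graph that remains is empty or $(\varphi,s)$-expanding.

Set $\mu_C=0$ for every ring containing a cut edge. The total value removed is at most $\varphi N$, so $w\cdot x(\mu)$ changes by at most $\theta WN/2$. The new point is still in $Q_m$.

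By Lemma 4.1, a maximum weight ring system $F_0$ in the graph without the cut edges has weight at least $(1-1/m)\,w\cdot x(\mu)-\theta WN/2$, where $\mu$ is the original point. Its rings inside the sets put aside have at most $s$ nodes. Apply Theorem 5.1 to its other rings, at a further loss of at most $\theta WN/2$. ∎

### 6.2 Sampling

**Lemma 6.2.** *For every $R$, $m$ and $\eta\in(0,1)$ there is an integer $D$ with the following property. From any $\mu\in Q_m$ one can sample in polynomial time a point $\mu'\in Q_m$ whose non-zero coordinates are at least $1/(2D)$, and for which*

$$(1-2\eta)\mu_C\le\mathbb E\mu'_C\le\mu_C\qquad\text{for all }C.$$

*Proof.* Make $D$ copies of each ring $C$, and draw each copy independently with probability $\mu_C$. A node is *overloaded* if it lies on more than $(1+\eta)D$ drawn copies. An edge set $T$ with $2\le|T|<m$ is *overloaded* if

$$\sum_{C\text{ drawn}}\lfloor|C\cap T|/2\rfloor>(1+\eta)D\lfloor|T|/2\rfloor.$$

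It is *linked* if, for every partition of $T$ into two non-empty parts, some drawn copy has an edge in both parts.

Discard each drawn copy that contains an overloaded node or an edge of a linked overloaded set. Let $\mu'_C$ be the number of surviving copies of $C$, divided by $(1+\eta)D$.

Clearly $\mu'$ satisfies (1). Suppose $T$ is a minimal set for which it violates (2). If $T$ were not linked, the left side of (2) would be additive over some partition of $T$, and one part would also violate (2). So $T$ is linked and overloaded. But then no surviving copy contains an edge of $T$, which is a contradiction. Hence $\mu'\in Q_m$.

It remains to bound the probability that a drawn copy $C_0$ is discarded. Condition on any $m$ or fewer copies being drawn. These add at most $m^2$ to any load, and every other copy independently adds at most $m$. By (1), (2) and Chernoff's bound, a given node or set is then overloaded with probability at most $e^{-aD}$, for large $D$ and some $a=a(m,\eta)>0$.

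Suppose $C_0$ contains an edge of a linked set $T$. Then $T$ is covered by distinct drawn copies $C_0,C_1,\dots,C_j$ with $j<m$, where each later copy shares an edge with an earlier one. Given the earlier copies, the drawing probabilities of the candidates for the next copy sum to at most $mRD$, because $x_e(\mu)\le1$. Each such sequence covers at most $2^{mR}$ sets $T$.

By the union bound, a drawn copy is discarded with probability at most

$$\big(R+m(mRD)^m2^{mR}\big)e^{-aD}.$$

This is at most $\eta$ for large $D$, and the bounds on $\mathbb E\mu'_C$ follow. ∎

### 6.3 The Algorithm

*Proof of Theorem 4.2.* Put $\eta=\varepsilon/5$, $a(C)=\sum_{e\in C}|w_e|$ and $A=|w|\cdot x(\mu)$. Rings with $a(C)=0$ can be ignored. Sample $\mu'$ by Lemma 6.2, and put $A'=\sum_C\mu'_Ca(C)$. Then

$$\mathbb E[w\cdot x(\mu')]\ge w\cdot x(\mu)-2\eta A,\qquad\mathbb EA'\le A.\tag{4}$$

From now on we consider only rings in the support of $\mu'$.

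We separate the weight scales by shifting, in the manner of Hochbaum and Maass (1985). Put $\tau=2DR/\eta$ and $p=\lceil1/\eta\rceil$. The *class* of $C$ is $\lfloor\log_\tau a(C)\rfloor$. For some residue modulo $p$, the classes with that residue contribute at most $\eta A'$ to $A'$. Delete their rings. The other classes fall into *bands* of $p-1$ consecutive classes.

Next delete every ring that shares a node with a ring of a higher band. By (1), the rings deleted on account of a ring $C$ have total $\mu'$-value at most $R$. Each of them has absolute weight at most $a(C)/\tau$. Since $\mu'_C\ge1/(2D)$, their contribution to $A'$ is at most

$$Ra(C)/\tau\le\eta\mu'_Ca(C).$$

The two deletions therefore change $w\cdot x(\mu')$ by at most $2\eta A'$.

Let $G_i$ be the union of the remaining rings of band $i$, ignoring empty bands. These graphs are node disjoint and have maximum degree at most $4D$. Let $N_i$ be the number of nodes of $G_i$. Let $A_i$ be the contribution of these rings to $A'$, and let $a_i$ be their least absolute weight.

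Every edge of $G_i$ has $|w_e|\le W_i:=\tau^pa_i$. There are at least $N_i/R$ rings, so $A_i\ge N_ia_i/(2DR)$. Hence $W_iN_i\le2DR\tau^pA_i$.

Apply Lemma 6.1 to each $G_i$ with $\theta=\eta/(2DR\tau^p)$, and let $F$ be the union of the results. Then $F$ is $(K\log n)$-bounded for a constant $K$, and

$$w(F)\ge(1-1/m)\,w\cdot x(\mu')-3\eta A'.$$

Taking expectations and using (4) completes the proof. ∎

### 6.4 Approximation Results

**Corollary 6.3.** *Fix $R\ge3$ and $\varepsilon\in(0,1)$. There is a constant $K$ such that the following hold in every network. The algorithms run in polynomial time and succeed with probability at least $3/4$.*

*(a) For $w\ge0$, one can find a $(K\log n)$-bounded ring system of weight at least $(1-\varepsilon)\mathrm{OPT}_R$.*

*(b) Suppose edges have positive costs $c$, and $V$ can be partitioned into rings of at most $R$ nodes at cost $Z$. Then one can find a $(K\log n)$-bounded ring system that covers at least $(1-\varepsilon)n$ nodes and costs at most $(1+\varepsilon)Z$.*

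*(c) If $m\ge2/\varepsilon$ and $\mu\in Q_m$, then some convex combination $x'$ of $(K\log n)$-bounded ring systems satisfies $|x'_e-x_e(\mu)|\le\varepsilon x_e(\mu)$ for every edge $e$.*

*Proof.* (a) Fix an odd $m\ge4/\varepsilon$, optimise over $Q_m$, and round with accuracy $\varepsilon/4$. Then $\mathbb E\,w(F)\ge(1-\varepsilon/2)\mathrm{OPT}_R$. Each edge of $F$ lies on a ring of $G$ with at most $R$ nodes, so $w(F)\le n\,\mathrm{OPT}_R$. One run therefore succeeds with probability at least $\varepsilon/(2n)$, and polynomially many runs suffice.

(b) Put $\xi=\varepsilon/4$ and fix an odd $m\ge2/\xi^2$. Minimise $c\cdot x(\mu)$ over the points of $Q_m$ that satisfy (1) with equality, and let $Z^*\le Z$ be the optimum. Put $\lambda=Z^*/(\xi n)$ and $w_e=\lambda-c_e$, and round with accuracy $\xi^2/2$. The non-negative variable

$$Y=\lambda(n-|F|)+c(F)=\lambda n-w(F)$$

has expectation at most $Z^*+\xi^2(\lambda n+Z^*)\le(1+\varepsilon/2)Z^*$. By Markov's inequality, $Y\le(1+\varepsilon)Z^*$ with probability at least $\varepsilon/4$. This event implies both claims, so a constant number of runs suffices.

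(c) We may take $m$ to be the least odd integer at least $2/\varepsilon$. Suppose the convex hull missed the stated box. A separating hyperplane would give weights $w$ such that every $(K\log n)$-bounded ring system has $w(F)<w\cdot x(\mu)-\varepsilon|w|\cdot x(\mu)$. This contradicts Theorem 4.2 with accuracy $\varepsilon/2$. ∎

## 7 Conclusion

For a fixed ring bound, we have determined the strength of the ring packing formulation when rings of logarithmic size are accepted. For $R\ge6$ and non-negative weights, the worst case factor is $2/3$ for the plain relaxation, and the 2-matching and ghost inequalities leave it unchanged. Odd set inequalities raise it to $4/5,\ 6/7,\dots$, and so yield an approximation scheme. The Appendix shows that the logarithmic size cannot be avoided.

Our bound on $K$ is at least exponential in $R$. It remains open whether rings of $\mathrm{poly}(R/\varepsilon)\log n$ nodes suffice. It would also be useful to test inequalities (2), with $|T|=3$, on the SNDlib instances used by Carroll et al.

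## Appendix - Complexity Below the Logarithmic Threshold

Throughout this appendix all edges have weight 1.

**Theorem A.1.**

*(a) For every $R\ge3$ there are $c,\xi>0$ with the following property. Unless NP $\subseteq$ BPP, no randomised polynomial time algorithm finds a $(c\log n)$-bounded ring system of weight at least $(1-\xi)\mathrm{OPT}_R$ on all large networks.*

*(b) For every $A>1$ and all sufficiently large $R$, the same holds with $1/A$ in place of $1-\xi$.*

*In both cases there are also, unconditionally, arbitrarily large networks on which no $(c\log n)$-bounded ring system attains the stated fraction of the optimum over $Q_m$, for any $m$.*

Write $\mathrm{st}(H)$ for the stability number of $H$. We use two known results.

- For some constant greater than 1, estimating $\mathrm{st}(H)$ within that factor is NP-hard in graphs of maximum degree three (Alimonti and Kann, 2000).
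- For every constant factor there is a $\Delta$ such that estimating $\mathrm{st}(H)$ within that factor is NP-hard in graphs of maximum degree $\Delta$ (Alon et al., 1995).

We first raise the girth, using the deletion method of Erdős (1959).

**Lemma A.2.** *Fix $\Delta\ge2$ and $\theta\in(0,1)$. There are constants $\Delta'$ and $c'>0$ with the following property. Given a graph $H$ with maximum degree at most $\Delta$ and a sufficiently large number $k$ of nodes, one can construct in randomised polynomial time a graph $H'$ with $k^2$ nodes, maximum degree at most $\Delta'$ and girth at least $c'\log k$. With probability at least $3/4$,*

$$k\,\mathrm{st}(H)\le\mathrm{st}(H')\le k\,\mathrm{st}(H)+\theta k^2.$$

*Proof.* Replace each node by a group of $k$ nodes. Between the groups of adjacent nodes, include each edge independently with probability $d/k$, where $d=8/\theta^2$.

Except with probability at most $k\Delta4^ke^{-2k}=o(1)$, any two sets of at least $\theta k/2$ nodes in adjacent groups are joined by an edge. In that case the stability number is at most $k\,\mathrm{st}(H)+\theta k^2/2$.

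Delete all edges at nodes of degree greater than $\Delta'=\lceil40(\Delta d)^2/\theta\rceil$. The second moment of each degree is at most $2(\Delta d)^2$, so in expectation this deletes at most $\theta k^2/20$ edges.

Then, while there is a cycle shorter than $\log k/(2\log(\Delta d))$, delete one of its edges. The expected number of cycles of length $j$ is at most $k(\Delta d)^j$, so this deletes $O(k^{3/2})$ edges in expectation.

By Markov's inequality, with probability at least $4/5$ at most $\theta k^2/2$ edges are deleted in all. Each deletion raises the stability number by at most one, which gives the upper bound. The lower bound always holds. ∎

*Proof of Theorem A.1.* Given a graph $J$ of maximum degree at most $R$, build a network $G(J)$ as follows. Take a ring $C_u$ with $R$ nodes for each node $u$ of $J$. For each edge $uv$, identify a node of $C_u$ with a node of $C_v$, using each node at most once.

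Consider any other ring of $G(J)$. The nodes at which it passes from one ring $C_u$ to another correspond to the edges of a closed trail in $J$. Its length is therefore at least the girth of $J$. So the ring systems whose rings are shorter than this girth correspond to the stable sets of $J$, and each chosen node contributes weight $R$.

Moreover, the rings $C_u$ are edge disjoint, and each node lies on at most two of them. Giving each of them the value $1/2$ defines a point in every $Q_m$, of weight $R|V(J)|/2$.

(b) Apply Lemma A.2 with $\theta=1/(\Delta+1)$. Since $\mathrm{st}(H)\ge k/(\Delta+1)$, we obtain

$$k\,\mathrm{st}(H)\le\mathrm{st}(H')\le2k\,\mathrm{st}(H).$$

For $R\ge\Delta'$, the network $G(H')$ has $n=\Theta(k^2)$ nodes. For small $c$, the girth of $H'$ exceeds $c\log n$. An algorithm as in (b) would thus estimate $\mathrm{st}(H)$ within a factor $2A$, which is NP-hard for suitable $\Delta$.

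For the unconditional statement, let $H$ be a disjoint union of cliques on $\Delta+1>4A$ nodes. The ratio of the best bounded ring system to the fractional optimum is then at most $4/(\Delta+1)$.

(a) Apply Lemma A.2 with $\Delta=3$. Replace each node $u$ of $H'$ of degree $d_u\ge1$ by a path with $2d_u-1$ nodes, and attach its edges to the $d_u$ nodes in odd positions. The resulting graph $J$ has maximum degree at most three and no smaller girth.

A stable set contains $d_u$ nodes of such a path only if it contains all those in odd positions. It can always use the $d_u-1$ nodes in even positions instead. Hence

$$\mathrm{st}(J)=\mathrm{st}(H')+q,\qquad|V(J)|=k^2+2q,\qquad q=\sum_{d_u\ge1}(d_u-1)\le\Delta'k^2.$$

An algorithm as in (a), applied to $G(J)$, would estimate $\mathrm{st}(H)$ with additive error at most $(\theta+\xi(\Delta'+1))k$. Since $\mathrm{st}(H)\ge k/4$, this is NP-hard when $\theta$, and then $\xi$, are small enough.

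For the unconditional statement, let $H$ consist of disjoint triangles and take $\theta=1/12$. Then $\mathrm{st}(J)\le|V(J)|/2-k^2/12$, while $|V(J)|=O(k^2)$. ∎
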